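# Convergence of Alternating Loss-Calibrated Variational Bayes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loss-calibrated variational Bayes (LCVB) defines its decision through a min–max problem. We ask whether this decision can be found by alternately calibrating the approximate posterior and re-optimizing the decision. For convex variational families, we characterize the losses for which this works under every posterior. The boundary is 1-mixability of the logarithm of the loss, and every loss that fails our criterion has an exact two-cycle. For mean-field and Gaussian families, we prove a dimension-free linear rate with a sharp threshold. For squared error and a Gaussian posterior, we find necessary and sufficient conditions for global convergence. With exact calibration, the iteration then fails in dimensions one, two and three at every sample size.

## 1 Introduction

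This paper determines when the LCVB decision can be computed by repeated recalibration. Let $G(a,\theta)>0$ be the loss of a decision $a\in\mathcal A$ under a parameter $\theta\in\Theta$, and write $G_a=G(a,\cdot)$. We hold the data fixed and denote the posterior by $\pi$. A Bayes decision minimizes $\mathbb E_\pi G_a$. Given a variational family $\mathcal Q$, LCVB replaces this problem by

$$
\min_{a\in\mathcal A}\max_{q\in\mathcal Q}\mathcal F(a,q),\qquad 
\mathcal F(a,q):=\mathbb E_q\log G_a-\mathrm{KL}(q\|\pi). \tag{1}
$$

The calibrated posterior depends on the decision, and the best decision depends on the calibrated posterior. It is natural to update each in turn. Does this process settle? Is there even a decision that is optimal against its own calibrated posterior?

Loss calibration originates with Lacoste-Julien, Huszár and Ghahramani [13]. They, and later Kuśmierczyk et al. [11], work with utilities, so that both updates increase one objective. Converting a loss to a utility changes the variational problem, and this monotonicity does not carry over to (1). Jaiswal, Honnappa and Rao [9, 10] study the statistical behavior of global solutions of (1) and do not analyze how to compute them. The proof of [9, Proposition 4.3] uses the one-step map that we iterate here. Nguyen et al. [16] use a related min–max formulation for portfolios with exponential utility. In other KL-regularized games, Mohri et al. [15] use alternating best responses, and Horwitz et al. [8] give sufficient conditions for strong monotonicity. We know of no earlier convergence criterion for alternation in (1). Ours involves mixability, which Vovk [20] introduced for prediction with expert advice.

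Proposition 3.1 gives a dichotomy for losses on compact spaces. Either the iteration converges for every posterior and every convex family, or some posterior produces an exact two-cycle with no variational error at all. The first case holds if $\log G$ is $\eta$-mixable for some $\eta>1$, and the second holds if $\log G$ is not 1-mixable. For non-convex families, Proposition 4.1 shows that the optimality gap contracts by $1/(\eta\kappa)$, where $\kappa$ measures how nearly the family obeys the Pythagorean inequality. We bound $\kappa$ for the standard families and show that the threshold $\eta\kappa=1$ is sharp.

We then treat two examples. For squared error and a Gaussian posterior, one number $k$ decides both questions: a saddle point exists exactly when $k\le1/2$, and the iteration converges globally exactly when $k\le1/4$. For the newsvendor loss of [9], we locate the sample size at which the Bayes order becomes locally stable.

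Section 2 defines the algorithm. Sections 3 and 4 treat convex and non-convex families, and Section 5 contains the examples. The proofs are in the appendices.

## 2 Loss-Calibrated Variational Bayes as a Game

### 2.1 The LCVB Objective

Let $\pi_a\propto G_a\pi$ be the loss-weighted posterior. Then

$$
\mathcal F(a,q)=\log\mathbb E_\pi G_a-\mathrm{KL}(q\|\pi_a).
$$

Write $q_a$ for a maximizer over $\mathcal Q$, and set $V(a)=\mathcal F(a,q_a)$ and $V^*=\inf_aV(a)$. The LCVB decisions are the minimizers of $V$. If $\mathcal Q$ is the family $\mathcal M$ of all distributions, then $q_a=\pi_a$ and the LCVB decisions are the Bayes decisions. We call this case *exact calibration*.

### 2.2 The Alternating Algorithm

Let $B(q)=\arg\min_{b\in\mathcal A}\mathbb E_q\log G_b$. A *run* is any sequence satisfying

$$
q_t\in\arg\max_{q\in\mathcal Q}\mathcal F(a_t,q),\qquad a_{t+1}\in B(q_t). \tag{2}
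$$

Both steps are solved globally, so none of the failures below is caused by a local optimum. The pair $(a,q_a)$ is a *saddle point* if $a\in B(q_a)$. In that case $a$ is an LCVB decision, because

$$
V(b)\ge\mathcal F(b,q_a)\ge\mathcal F(a,q_a)=V(a)\quad\text{for all }b. \tag{3}
$$

## 3 Convergence for Convex Variational Families

In this section we ask which losses guarantee convergence regardless of the posterior.

**Assumption 3.1.** The spaces $\mathcal A$ and $\Theta$ are compact metric spaces, and $G$ is continuous and positive.

By a *convex family* we mean a set of distributions that is convex, is closed in total variation, and contains some $q$ with $\mathrm{KL}(q\|\pi)<\infty$. Examples are $\mathcal M$ and the mixtures of finitely many fixed components with finite divergence from $\pi$.

**Definition 3.1 (Mixability [20]).** The function $\log G$ is *$\eta$-mixable* if, for every probability measure $\mu$ on $\mathcal A$, some $\bar a\in\mathcal A$ satisfies $G_{\bar a}^{-\eta}\ge\int G_a^{-\eta}\mu(da)$ on $\Theta$.

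**Definition 3.2 (Reciprocal uniqueness).** The loss has *reciprocal uniqueness* if, for every probability measure $\nu$ on $\Theta$, any two maximizers $a,b$ of $a'\mapsto\mathbb E_\nu[1/G_{a'}]$ satisfy $G_a=G_b$ $\nu$-almost everywhere.

**Proposition 3.1.** Under Assumption 3.1, the following are equivalent.

1. The loss has reciprocal uniqueness.
2. For every posterior, every convex family and every run, $V(a_t)$ decreases to $V^*$, and every limit point $a$ of $(a_t)$ gives a saddle point $(a,q_a)$.
3. For every posterior and every run with exact calibration, $\mathbb E_\pi G_{a_t}\to\min_a\mathbb E_\pi G_a$.

These conditions hold if $\log G$ is $\eta$-mixable for some $\eta>1$, and they imply that $\log G$ is 1-mixable.

If $\nu,a,b$ violate Definition 3.2, take $\pi\propto\nu/(G_aG_b)$. Then in every exactly calibrated run started at $a$, the function $G_{a_t}$ alternates between $G_a$ and $G_b$, up to $\pi$-null sets.

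When $\mathcal A$ is convex, strict concavity of $1/G$ in the decision therefore suffices for convergence. Strong convexity of $G$ does not. For example, take $G=c+(a-\theta)^2$ on $[-r,r]^2$ with $0<c<3r^2$, and let $\nu$ be uniform on $\{-r,r\}$. The even function $\mathbb E_\nu[1/G_a]$ has a strict local minimum at zero, so it has two distinct maximizers.

The failures do not depend on atomic posteriors. If $\log G$ is not 1-mixable, the proof of Lemma A.1 yields a cycling posterior with a positive continuous density relative to any prescribed probability measure of full support.

Convexity of the family cannot be dropped, however large the mixability constant is.

**Proposition 3.2.** Let $\Theta$ be finite, and let $\mathcal Q$ be a compact non-convex set of strictly positive distributions. For every $\eta>0$, there are a posterior and a loss satisfying Assumption 3.1 such that $\log G$ is $\eta$-mixable and (1) has no saddle point.

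## 4 Convergence for Non-convex Variational Families

In view of Proposition 3.2, we need a condition that links the family to the posterior. We no longer require compactness. We assume that the optima in (2) are attained and that $\mathcal F(b,q_a)$ is finite for all $a,b$.

### 4.1 Analysis of the Rate of Convergence

**Assumption 4.1.** There is $\kappa\in(0,1]$ such that, for all $a\in\mathcal A$ and $q\in\mathcal Q$,

$$
\mathrm{KL}(q\|\pi_a)\ge\mathrm{KL}(q_a\|\pi_a)+\kappa\,\mathrm{KL}(q\|q_a).
$$

For a convex family, Csiszár [6, Theorems 2.1 and 2.2] proves that $q_a$ exists and that this inequality holds with $\kappa=1$.

**Assumption 4.2.** There is $\eta>0$ such that $\mathbb E_{q_a}[(G_{a^+}/G_b)^\eta]\le1$ for all $a,b\in\mathcal A$ and $a^+\in B(q_a)$.

This is the central condition of van Erven et al. [18] for $\log G$. It follows from $\eta$-mixability (Lemma A.2), but it is required only under the calibrated posteriors.

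**Proposition 4.1.** Under Assumptions 4.1 and 4.2 with $\eta\kappa>1$, we have $\sup_q\inf_a\mathcal F(a,q)=V^*$, and every run satisfies

$$
V(a_t)-V^*\le(\eta\kappa)^{-t}\,\bigl(V(a_0)-V^*\bigr).
$$

No smoothness or convexity in the decision is needed. The two assumptions play roles similar to the three- and four-point properties that Csiszár and Tusnády [7] use for alternating *minimization*.

Assumption 4.1 also provides a safe update below the threshold. Since $\mathcal F(b,q)=\mathcal F(a,q)+\mathbb E_q\log(G_b/G_a)$, the Donsker–Varadhan inequality gives

$$
\begin{aligned}
V(b)-V(a)&\le\sup_q\bigl\{\mathbb E_q\log(G_b/G_a)-\kappa\,\mathrm{KL}(q\|q_a)\bigr\}\\
&\le\kappa\log\mathbb E_{q_a}\bigl[(G_b/G_a)^{1/\kappa}\bigr].
\end{aligned}\tag{4}
$$

The last expression vanishes at $b=a$. Minimizing it over $b$, in place of the decision step in (2), therefore never increases $V$.

### 4.2 Analysis of the Mean-Field and Gaussian Families

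The mean-field family consists of all product distributions on $\mathbb R^d$.

**Proposition 4.2.** Let $\pi_a\propto e^{-U_a}$ with $U_a\in C^2(\mathbb R^d)$. Suppose that for each $a$ there is a matrix $\Lambda\succ0$ with $\nabla^2U_a\succeq\kappa\Lambda$ everywhere. Then Assumption 4.1 holds in each of the following cases.

1. The family consists of all Gaussians, and $\nabla^2U_a\preceq\Lambda$.
2. The family is mean-field or diagonal Gaussian, $\Lambda$ is diagonal, and $\partial_{ii}U_a\le\Lambda_{ii}$ for all $i$.

In the second case, $1/\kappa$ is the coordinate-wise condition number of Lavenant and Zanella [14]. A lower bound on the mean-field optimality gap in terms of Wasserstein distance appears in [1]. Proposition 4.1 needs a bound in terms of relative entropy.

**Proposition 4.3.** For every $\eta>0$ and $\kappa\in(0,1]$ with $\eta\kappa\le1$, there is a mean-field problem with a bivariate Gaussian posterior that satisfies Assumptions 4.1 and 4.2 and has a run alternating between two suboptimal decisions.

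Thus the threshold is sharp for every value of $\kappa$. For a fixed regular loss, a large sample places the problem above it.

**Corollary 4.1.** Take any of the three families in Proposition 4.2. Suppose that $n\alpha I\preceq\nabla^2U_a\preceq n\beta I$ with $\alpha>0$, and that $\nabla_\theta\log G$ is $\gamma$-Lipschitz in $a$. Suppose also that, for some $\rho>0$,

$$
\mathbb E_{q_a}\log(G_b/G_{a^+})\ge\tfrac\rho2\|b-a^+\|^2\quad\text{for all }a,b\text{ and }a^+\in B(q_a).
$$

If $n>n_0:=\beta\gamma^2/(\alpha^2\rho)$, then each step multiplies $V(a_t)-V^*$ by at most $n_0/n$.

## 5 Examples

### 5.1 Squared Error

Let $\mathcal A=\Theta=\mathbb R^d$ and $G(a,\theta)=c+\|a-\theta\|^2$ with $c\ge0$. The case $c>0$ describes prediction of a noisy observation. The case $c=0$ is ordinary estimation. It lies outside the condition $\inf G>0$ of [9], but (1) and (2) remain well defined.

Let the posterior be a nondegenerate Gaussian. After a translation and a rotation, $\pi=N(0,\Sigma)$ with $\Sigma=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$, and the Bayes decision is $0$. Define

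$$
k_i=\mathbb E_\pi\frac{\theta_i^2}{c+\|\theta\|^2},\qquad k=\max_ik_i.
$$

**Proposition 5.1.** With exact calibration, the following hold.

1. A saddle point exists if and only if $k\le1/2$.
2. If $k\le1/4$, every run converges to $0$, and $|a_{t+1,i}|\le\frac{2k_i}{1-2k_i}|a_{t,i}|$.
3. If $k_i>1/4$, no run with $a_{0,i}\ne0$ converges to $0$.

When $c=0$, the $k_i$ sum to one and do not change when $\Sigma$ is multiplied by a scalar. Concentration of the posterior is then of no help, and we obtain a critical dimension.

**Corollary 5.1.** Let $c=0$ and use exact calibration. If $d\le3$, then for every $\Sigma$ the iteration fails to converge to the posterior mean from almost every start. If $\Sigma$ is a multiple of the identity, a saddle point exists exactly when $d\ge2$, and all runs converge to the posterior mean exactly when $d\ge4$.

An exact answer is also available for a non-convex family.

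**Proposition 5.2.** Let $c=0$, $d\ge2$ and $\mathcal Q=\{N(\mu,\sigma^2I):\mu\in\mathbb R^d,\ \sigma>0\}$. The unique LCVB decision is $0$. Every run converges to it if and only if

$$
4\,\lambda_{\max}(\Sigma)\operatorname{tr}(\Sigma^{-1})\le d(d+2).
$$

For an isotropic posterior in dimension two or three, this crude family succeeds while exact calibration fails. Enlarging the variational family can therefore destroy convergence.

### 5.2 The Newsvendor Problem

For exponential demand with rate $\theta$, holding cost $h$ and shortage cost $b$, the loss in [9] is

$$
G(a,\theta)=ha-\frac h\theta+(b+h)\frac{e^{-a\theta}}\theta .
$$

We use a gamma prior, so the posterior is gamma with shape $m$ equal to the sample size plus the prior shape. Let $a^*$ be the unconstrained Bayes order, and put $L=\log(1+b/h)$.

**Proposition 5.3.** Use exact calibration, and let $L\to\infty$ with $m=(s+o(1))L^2/(2\log L)$ for a fixed $s>0$. For all large $L$, the following hold.

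1. If $s<1$ and $\mathcal A$ is a compact interval with $a^*$ in its interior, no run converges to $a^*$ unless it is eventually equal to $a^*$.
2. If $s>1$ and $\mathcal A$ is a sufficiently short closed interval centered at $a^*$, every run converges geometrically to $a^*$.

The sample size needed for stability thus grows without bound as the service level approaches one. Unlike the results for squared error, the convergence statement here is only local.

## A Proof of Proposition 3.1

**Lemma A.1.** Under Assumption 3.1, $\eta$-mixability with $\eta>1$ implies reciprocal uniqueness, and reciprocal uniqueness implies 1-mixability.

*Proof.* Suppose that $\eta>1$ and that $a,b$ maximize $\mathbb E_\nu[1/G_{a'}]$. Mixability gives $\bar a$ with

$$
\frac1{G_{\bar a}}\ge\Bigl(\frac{G_a^{-\eta}+G_b^{-\eta}}2\Bigr)^{1/\eta}\ge\frac12\Bigl(\frac1{G_a}+\frac1{G_b}\Bigr).
$$

The second inequality is strict where $G_a\ne G_b$, so that set is $\nu$-null.

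Now assume reciprocal uniqueness. Write $u_\mu=\int G_a^{-1}\mu(da)$. Fix $\mu$ and a probability measure $\lambda$ on $\Theta$ with full support. By weak compactness, for each integer $j\ge1$ some probability measure $\mu_j$ minimizes

$$
\mu'\mapsto\int e^{j(u_\mu-u_{\mu'})}\,d\lambda .
$$

The minimum is at most one. Put $\nu_j\propto e^{j(u_\mu-u_{\mu_j})}\lambda$. Differentiating from $\mu_j$ toward a point mass gives $\mathbb E_{\nu_j}[1/G_a]\le\mathbb E_{\nu_j}u_{\mu_j}$ for every $a$. Hence $\mu_j$ is carried by the maximizers of $\mathbb E_{\nu_j}[1/G_a]$.

By reciprocal uniqueness, continuity and full support, these maximizers all have the same loss function. Thus $u_{\mu_j}=1/G_{\bar a_j}$ for some $\bar a_j$. Along a subsequence, $\bar a_j\to\bar a$. If $u_\mu>1/G_{\bar a}$ at some point, then $u_\mu-u_{\mu_j}$ is eventually bounded below by a positive constant on a fixed open set. The minimal values would then diverge. Therefore $1/G_{\bar a}\ge u_\mu$. ∎

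The next lemma is known; see [18], and [19] for the related comparison with logarithmic loss.

**Lemma A.2.** If $\log G$ is $\eta$-mixable and $a\in B(q)$, then $\mathbb E_q(G_a/G_b)^\eta\le1$ for all $b$.

*Proof.* Apply mixability to $(1-\epsilon)\delta_a+\epsilon\delta_b$. Optimality of $a$ gives $\mathbb E_q\log[1-\epsilon+\epsilon(G_a/G_b)^\eta]\le0$. Divide by $\epsilon$, let $\epsilon\downarrow0$, and use Fatou's lemma. ∎

*Proof of Proposition 3.1.* Lemma A.1 gives the claims about mixability. Condition 2 implies condition 3 by taking $\mathcal Q=\mathcal M$.

**Condition 1 implies condition 2.** Assumption 4.1 holds with $\kappa=1$. By (4) and the two lemmas,

$$
V(a_{t+1})-V(a_t)\le\log\mathbb E_{q_t}[G_{a_{t+1}}/G_{a_t}]\le0 .
$$

The function $V$ is continuous and bounded, so the expectation tends to one. Moreover,

$$
\mathrm{KL}(q_b\|q_a)\le V(a)-\mathcal F(a,q_b)\le2\|\log G_a-\log G_b\|_\infty .
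$$

By Pinsker's inequality, $a\mapsto q_a$ is continuous in total variation.

Let $a$ be a limit point of the run, and pass to a subsequence along which $(a_t,a_{t+1})\to(a,a')$. Then $a'\in B(q_a)$ and $\mathbb E_{q_a}[G_{a'}/G_a]=1$. Lemma A.2 gives $\mathbb E_{q_a}[G_{a'}/G_b]\le1$ for every $b$. So both $a$ and $a'$ maximize $b\mapsto\mathbb E_\nu[1/G_b]$ for $\nu\propto G_{a'}q_a$. It follows that $G_a=G_{a'}$ $q_a$-almost everywhere, and hence $a\in B(q_a)$. By (3), $\lim_tV(a_t)=V(a)=V^*$.

**The two-cycle.** Let $\nu,a,b$ violate Definition 3.2, and let $\pi\propto\nu/(G_aG_b)$. Then $\pi_a\propto\nu/G_b$. For any $a'$, Jensen's inequality gives

$$
\mathbb E_{\pi_a}\log\frac{G_b}{G_{a'}}\le\log\frac{\mathbb E_\nu[1/G_{a'}]}{\mathbb E_\nu[1/G_b]}\le0 .
$$

Equality holds throughout exactly when $G_{a'}=G_b$ almost everywhere. These decisions therefore make up $B(\pi_a)$. The same argument applies with $a$ and $b$ exchanged, which proves the alternation. Note also that $\mathbb E_\pi G_a=\mathbb E_\pi G_b$.

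**Condition 3 implies condition 1.** Suppose that condition 3 holds and condition 1 fails, and take $\pi,a,b$ as above. Applied to the cycling run, condition 3 shows that $a$ and $b$ are Bayes decisions. We show that $\pi$ has a saddle point and derive a contradiction.

The map $f\mapsto\min_{a'}\int G_{a'}f\,d\pi$ is concave and continuous on the separable Banach space $C(\Theta)$. By Mazur's theorem [17], such a map is Gâteaux differentiable on a dense set. Choose positive points of differentiability $f_j\to1$, and put $\pi^j\propto f_j\pi$. Each Bayes decision $a'$ for $\pi^j$ supplies a supergradient $G_{a'}\pi$ at $f_j$. Hence all Bayes decisions for $\pi^j$ have the same loss function $\pi$-almost everywhere.

Take a run for $\pi^j$ and a limit point $(\bar a_j,\bar a_j')$ of its consecutive pairs. Both coordinates are Bayes decisions by condition 3, and $\bar a_j'\in B(\pi^j_{\bar a_j})$ by continuity. Therefore $\bar a_j\in B(\pi^j_{\bar a_j})$. A limit point $\bar a$ of $(\bar a_j)$ then satisfies $\bar a\in B(\pi_{\bar a})$.

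By (3), $V(a)\ge\mathcal F(a,\pi_{\bar a})\ge V(\bar a)\ge V(a)$. Thus $\mathrm{KL}(\pi_{\bar a}\|\pi_a)=0$. Likewise $\pi_{\bar a}=\pi_b$. Since $\pi_a$ and $\pi_b$ have the same normalizing constant, $G_a=G_b$ almost everywhere, a contradiction. ∎

## B Proof of Proposition 3.2

We first find a positive distribution $\nu$ for which $\mathrm{KL}(\cdot\|\nu)$ has two minimizers in $\mathcal Q$. This is a case of the Chebyshev set theorem of [3], and we include the short argument.

Let $\varphi(v)=\max_{q\in\mathcal Q}\sum_\theta q(\theta)\,[v(\theta)-\log q(\theta)]$. If the maximizer were always unique, Danskin's theorem would make $\varphi$ differentiable with $\nabla\varphi\in\mathcal Q$. The conjugate $\varphi^*$ is finite exactly on $\operatorname{conv}\mathcal Q$. It therefore has a subgradient $v$ at each point $p$ in the relative interior of that set, and then $p=\nabla\varphi(v)\in\mathcal Q$. Since $\mathcal Q$ is closed, it would be convex. Hence some $v$ has two maximizers, and we take $\nu\propto e^v$.

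Set $\mathcal A=\operatorname{conv}\mathcal Q$, $G(a,\theta)=a(\theta)^{-1/\eta}$ and $\pi\propto\nu^{1+1/\eta}$. The function $G^{-\eta}$ is linear in $a$, so $\log G$ is $\eta$-mixable. Up to a constant,

$$
\mathcal F(a,q)=\eta^{-1}\mathrm{KL}(q\|a)-(1+\eta^{-1})\,\mathrm{KL}(q\|\nu).
$$

A saddle point $(a,q)$ must have $a=q$. But some minimizer $q'$ of $\mathrm{KL}(\cdot\|\nu)$ differs from $q$, and it satisfies $\mathcal F(q,q')>\mathcal F(q,q)$. ∎

## C Proof of Proposition 4.1

Put $K_t=\mathrm{KL}(q_{t+1}\|q_t)$. Assumption 4.1 gives

$$
\mathcal F(a_t,q_{t+1})\le V(a_t)-\kappa K_t, \tag{5}
$$

so $K_t$ is finite. For every $b$, the Donsker–Varadhan inequality and Assumption 4.2 give

$$
\eta\,\mathbb E_{q_{t+1}}\log\frac{G_{a_{t+1}}}{G_b}\le K_t+\log\mathbb E_{q_t}\Bigl(\frac{G_{a_{t+1}}}{G_b}\Bigr)^\eta\le K_t .
$$

Consequently,

$$
V(a_{t+1})\le\inf_b\mathcal F(b,q_{t+1})+K_t/\eta\le V^*+K_t/\eta. \tag{6}
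$$

Take $b=a_t$ in the first inequality of (6) and use (5). Together with the second inequality, this yields

$$
V(a_t)-V(a_{t+1})\ge(\eta\kappa-1)K_t/\eta\ge(\eta\kappa-1)\bigl(V(a_{t+1})-V^*\bigr).
$$

Rearranging gives the rate. The same display shows that $K_t\to0$, so (6) gives $\inf_b\mathcal F(b,q_{t+1})\to V^*$. ∎

## D Proof of Proposition 4.2

Fix $a$, and write $U=U_a$ and $q_a\propto e^{-W}$. In every case $\nabla^2U$ is bounded. We may assume $\mathrm{KL}(q\|\pi_a)<\infty$, so that $q$ has finite entropy and finite second moments.

The first-order conditions for $q_a$ are as follows.

- For the mean-field family, $W(x)=\sum_i\mathbb E_{q_a}[U\mid\theta_i=x_i]$ up to a constant [12].
- For the Gaussian family, $\mathbb E_{q_a}\nabla U=0$ and $\nabla^2W=\mathbb E_{q_a}\nabla^2U$.
- For diagonal Gaussians, $\mathbb E_{q_a}\nabla U=0$ and $\nabla^2W$ is the diagonal part of $\mathbb E_{q_a}\nabla^2U$.

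In each case $\kappa\Lambda\preceq\nabla^2W\preceq\Lambda$. Write $D_f(x,y)=f(y)-f(x)-\nabla f(x)\cdot(y-x)$. Since $U-\kappa W$ is convex, $D_U\ge\kappa D_W$.

The transport inequality of [4], in the form of [5, Proposition 1], provides a coupling of $X\sim q_a$ and $Y\sim q$ with

$$
\mathbb ED_W(X,Y)\le\mathrm{KL}(q\|q_a).
$$

For the two product families, we apply it to each coordinate and make the pairs $(X_i,Y_i)$ independent. For the two Gaussian families, the cost $D_W$ is quadratic, so the optimal $Y$ is an affine function of $X$. This function acts coordinatewise in the diagonal case.

With these choices,

$$
\mathbb E\bigl[\nabla(U-W)(X)\cdot(Y-X)\bigr]=0 .
$$

For the mean-field family, this follows by conditioning the $i$th term on $(X_i,Y_i)$. For the Gaussian families, it follows by Gaussian integration by parts, because $\mathbb E\nabla(U-W)(X)=0$ and $\mathbb E\nabla^2(U-W)(X)$ is zero or has zero diagonal, respectively. Hence

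$$
\begin{aligned}
\mathrm{KL}(q\|\pi_a)-\mathrm{KL}(q_a\|\pi_a)
&=\mathrm{KL}(q\|q_a)+\mathbb E\bigl[(U-W)(Y)-(U-W)(X)\bigr]\\
&=\mathrm{KL}(q\|q_a)+\mathbb ED_U(X,Y)-\mathbb ED_W(X,Y)\\
&\ge\mathrm{KL}(q\|q_a)-(1-\kappa)\,\mathbb ED_W(X,Y)\\
&\ge\kappa\,\mathrm{KL}(q\|q_a).\qquad∎
\end{aligned}
$$

## E Proofs of Proposition 4.3 and Corollary 4.1

*Proof of Proposition 4.3.* Let $\mathcal A$ be the closed unit disc, and take

$$
G(a,\theta)=e^{\|a-\theta\|^2/2},\qquad \pi=N\bigl(0,(I+\eta R)^{-1}\bigr),\qquad R=\begin{pmatrix}1&1-\kappa\\1-\kappa&1\end{pmatrix}.
$$

Then $\pi_a$ has precision $\eta R$ and mean $\mu_a=-(\eta R)^{-1}a$, so $q_a=N(\mu_a,I/\eta)$. Proposition 4.2 with $\Lambda=\eta I$ gives Assumption 4.1.

The best response $a^+$ is the projection of $\mu_a$ onto $\mathcal A$. Under $q_a$, the variable $\log(G_{a^+}/G_b)$ is Gaussian with mean at most $-\|b-a^+\|^2/2$ and variance $\|b-a^+\|^2/\eta$. This gives Assumption 4.2.

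Up to a constant, $V(a)=\frac12\|a\|^2+\frac12a^\top(\eta R)^{-1}a$, whose only minimizer is $0$. For $a_0=(1,-1)/\sqrt2$ we have $\mu_{a_0}=-a_0/(\eta\kappa)$. Since $\eta\kappa\le1$, the run is $a_t=(-1)^ta_0$. ∎

*Proof of Corollary 4.1.* Proposition 4.2 applies with $\Lambda=n\beta I$ and $\kappa=\alpha/\beta$. Its proof shows that $q_a$ is $n\alpha$-strongly log-concave. The Bakry–Émery criterion and Herbst's argument [2, Chapter 5] then give, for Lipschitz $f$,

$$
\log\mathbb E_{q_a}e^{\eta f}\le\eta\,\mathbb E_{q_a}f+\frac{\eta^2\operatorname{Lip}(f)^2}{2n\alpha}.
$$

For $f=\log(G_{a^+}/G_b)$, the right side is at most $\frac\eta2\|b-a^+\|^2\bigl(\eta\gamma^2/(n\alpha)-\rho\bigr)$. So Assumption 4.2 holds with $\eta=n\alpha\rho/\gamma^2$, and Proposition 4.1 applies with $\eta\kappa=n/n_0$. ∎

## F Proof of Proposition 5.1

The decision step minimizes $\Phi_a(b)=\mathbb E_\pi[G_a\log G_b]$. This function is continuous and tends to infinity with $\|b\|$, so it has a minimizer. We compute its gradient from the identity

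$$
\log x=\int_0^\infty(e^{-u}-e^{-ux})\,\frac{du}u .
$$

For each $x$ the integrand has constant sign, and $\mathbb E_\pi[G_a|\log G_b|]<\infty$, so Fubini's theorem applies. Define the following functions of $u$:

$$
s_j=\frac1{1+2u\lambda_j},\qquad p=e^{-cu}\prod_js_j^{1/2},\qquad\omega_b=u\sum_js_jb_j^2,
$$

$$
\phi_i=c+\sum_j\lambda_js_j-2\lambda_i(1-s_i),\qquad\Delta=\sum_j\bigl(a_j-(1-s_j)b_j\bigr)^2 .
$$

The measure $e^{-uG_b}\pi$ has mass $pe^{-\omega_b}$. After normalization, its coordinates are independent with laws $N((1-s_j)b_j,\lambda_js_j)$. Under this law,

$$
\mathbb EG_a=c+\sum_j\lambda_js_j+\Delta,\qquad\mathbb E(b_i-\theta_i)=s_ib_i,\qquad\operatorname{Cov}(G_a,\theta_i)=2\lambda_is_i\bigl((1-s_i)b_i-a_i\bigr).
$$

It follows that

$$
\tfrac12\partial_i\Phi_a(b)=\int_0^\infty ps_ie^{-\omega_b}\bigl[b_i(\phi_i+\Delta)+2\lambda_ia_i\bigr]\,du. \tag{7}
$$

Differentiation under the integral is valid even for $c=0$, because $ps_i=O((1+u)^{-3/2})$ and the other factors are bounded locally uniformly in $(a,b)$.

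Let $M_i(a,b)$ be the average of $\phi_i+\Delta$ under the density proportional to $ps_ie^{-\omega_b}$. It is continuous in $(a,b)$. By (7), every best response $b$ to $\pi_a$ satisfies

$$
M_i(a,b)\,b_i=-2\lambda_ia_i. \tag{8}
$$

Next we bound $M_i$. Writing $1/G_0=\int_0^\infty e^{-uG_0}du$ gives $\int ps_i\,du=k_i/\lambda_i$. Direct differentiation gives $(ps_i)'=-ps_i(\phi_i+2\lambda_i)$, and hence $\int ps_i\phi_i\,du=1-2k_i$.

Both $\phi_i$ and $e^{-\omega_b}$ are nonincreasing in $u$. By Chebyshev's association inequality, the weight $e^{-\omega_b}$ can only raise the average of $\phi_i$. Also $\Delta\ge0$, and $\Delta$ vanishes identically only when $a=b=0$. Therefore

$$
M_i(a,b)>M_i(0,0)=\lambda_i\frac{1-2k_i}{k_i}\qquad\text{whenever }(a,b)\ne(0,0). \tag{9}
$$

**Part 1.** By (3), a saddle point exists exactly when $0$ minimizes $\Phi_0$. If $k\le1/2$, then (8) and (9) exclude every nonzero minimizer. If $k_i>1/2$, then $M_i(0,0)<0$, and (7) gives $\partial_i\Phi_0(\epsilon e_i)<0$ for all small $\epsilon>0$. So $0$ is not a minimizer.

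**Part 2.** The coordinate bound follows from (8) and (9), and it shows that $\|a_t\|$ is nonincreasing. If its limit were positive, the pairs $(a_t,a_{t+1})$ would stay in a compact set that avoids the origin. By (9), $\max_i2\lambda_i/M_i$ is bounded on that set by a constant smaller than one. Then (8) forces $a_t\to0$, a contradiction.

**Part 3.** By (8), $a_{0,i}\ne0$ implies $a_{t,i}\ne0$ for all $t$. Since $k_i>1/4$, we have $|M_i(0,0)|<2\lambda_i$. If $a_t\to0$, then (8) gives $|a_{t+1,i}|>|a_{t,i}|$ for all large $t$, a contradiction. ∎

## G Proof of Proposition 5.2

Let $\psi(z)=\mathbb E\log\|\sqrt z\,e_1+Z\|^2$ with $Z\sim N(0,I)$. The integral formula for the logarithm, with $y=1/(1+2u)$, gives

$$
\psi'(z)=\frac12\int_0^1y^{d/2-1}e^{-z(1-y)/2}\,dy>0 .
$$

Put $T=\operatorname{tr}\Sigma^{-1}$. For $q=N(\mu,\sigma^2I)$ and $z=\|\mu-a\|^2/\sigma^2$, we have, up to a constant,

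$$
\mathcal F(a,q)=-\tfrac12\mu^\top\Sigma^{-1}\mu-\tfrac12\sigma^2T+(d+2)\log\sigma+\psi(z).
$$

The bound $\psi(z)\le\log(z+d)$ shows that the maximum over $(\mu,\sigma)$ is attained. Since $\psi$ is strictly increasing, $B(q)=\{\mu\}$.

If $(\mu,\sigma)$ is optimal at $a=0$, so is $(-\mu,\sigma)$. For $a\ne0$, one of $\|\mu-a\|$ and $\|\mu+a\|$ exceeds $\|\mu\|$. Hence $V(a)>V(0)$, and the LCVB decision is $0$.

With $C=2\psi'(z)/\sigma^2$, the first-order conditions are

$$
(1-\lambda_iC)\,\mu_i=-\lambda_iC\,a_i,\qquad\sigma^2T=d+2-2z\psi'(z). \tag{10}
$$

For $d\ge2$, the formula for $\psi'$ gives $z\psi'(z)\le1$, so $d\le\sigma^2T\le d+2$.

Let $\bar y(z)$ be the mean of the density proportional to $y^{d/2-1}e^{zy/2}$ on $[0,1]$. It increases strictly from $\bar y(0)=d/(d+2)$. Integration by parts gives $1/\psi'(z)=d+z\bar y(z)$. Substituting into (10), we obtain

$$
C=C(z)=\frac{2T}{d(d+2)+z\,[(d+2)\bar y(z)-2]},
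$$

which is strictly decreasing in $z$. The condition of the proposition reads $\lambda_{\max}C(0)\le1/2$.

Suppose that it holds. By (10), each step reverses the sign of every nonzero coordinate without increasing its modulus. In particular, $\|a_{t+1}-a_t\|\ge\|a_t\|$. If $\|a_t\|$ had a positive limit, $z_t$ would be bounded away from zero. Then $\sup_t\lambda_{\max}C(z_t)<1/2$, and (10) would force $a_t\to0$, a contradiction.

Suppose instead that $\lambda_iC(0)>1/2$ for some $i$, and start with $a_{0,i}\ne0$. By (10), this coordinate never vanishes. If $a_t\to0$, then $z_t\to0$, so eventually $|1-\lambda_iC(z_t)|<\lambda_iC(z_t)$. Then $|a_{t+1,i}|>|a_{t,i}|$ for all large $t$, a contradiction. ∎

## H Proof of Proposition 5.3

By rescaling, we may assume that the posterior has rate one. Write $G(a,\theta)=h\,g(a\theta)/\theta$, where $g(x)=x-1+e^{L-x}\ge L$. The Bayes order solves $\mathbb E_\pi g'(a^*\theta)=0$, that is, $(1+a^*)^m=e^L$. The decision step from $a$ minimizes over $a'$ the smooth function

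$$
\Phi(a,a')=\mathbb E_\pi\bigl[\theta^{-1}g(a\theta)\log g(a'\theta)\bigr].
$$

Put $x=a^*\theta$ and $w=e^{L-x}$, and define

$$
H=\mathbb E_\pi[\theta w]=me^{-L/m},\qquad J=\mathbb E_\pi\bigl[\theta(w-1)^2/g(x)\bigr].
$$

At $(a^*,a^*)$ we have $\partial_{a'}\Phi=0$, $\partial_a\partial_{a'}\Phi=J$ and $\partial_{a'}^2\Phi=H-J$. Along a run converging to $a^*$, the first-order condition therefore gives

$$
(H-J+o(1))(a_{t+1}-a^*)=-(J+o(1))(a_t-a^*).
$$

If $J/H>1/2$, then $J>|H-J|$, and this is possible only if $a_t=a^*$ eventually. If $J/H<1/2$, then $\Phi$ is strictly convex in $a'$ near $(a^*,a^*)$. The implicit function theorem then makes the update a contraction on a short interval centered at $a^*$. It remains to find the limit of $J/H$.

Let $\tilde{\mathbb E}$ denote expectation under the law proportional to $\theta w\,\pi$. Since $g\ge L$ and $\tilde{\mathbb E}[1/w]=e^{L/m}\to1$,

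$$
\frac JH=\tilde{\mathbb E}\,\frac{(w-1)^2}{w\,g(x)}=\tilde{\mathbb E}\,\frac w{x-1+w}+O(1/L).
$$

Under this law, $x$ is $1-e^{-L/m}$ times a gamma variable with shape $m+1$ and rate one. Hence $\log w=L-x$ has mean

$$
\frac{L^2}{2m}+o(1)=\Bigl(\frac1s+o(1)\Bigr)\log L
$$

and variance $O(\log L)$. In probability, $\log w/\log L\to1/s$ and $x/L\to1$. The ratio $w/(x-1+w)$ lies in $[0,1+1/L]$, so bounded convergence gives $J/H\to1$ when $s<1$ and $J/H\to0$ when $s>1$. ∎
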